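# Optimal Stability Guarantees for Feature Attributions under Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random masking makes feature attributions more stable, but the existing guarantee is only linear. Jin, Xue, You, Goel and Wong bound the instability rate of a smoothed classifier by $\lambda Q/\gamma$, where $\lambda$ is the probability of keeping a feature, $\gamma$ is the margin, and $Q$ is a weighted sum of monotone coefficients. We repair an omission in the definition of $Q$ and then determine the true rate. For every margin $\gamma\le 1/2$, the worst-case instability over all classifiers, dimensions and radii is $\Theta(Q^k)$ as $Q\to0$, where $k=\lceil \log(1-\gamma)/\log(1-\lambda)\rceil$. At fixed $Q$ it is $\lambda^{(1+o(1))k}$ as $\lambda\to0$, which is superexponentially small in $1/\lambda$. We also characterize the optimal exponent for larger margins. The upper bounds remain true when $\lambda Q$ is replaced by a smaller quantity that can be estimated by sampling.

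## 1 Introduction

A feature attribution explains a prediction by selecting a few input features. Such an explanation is hard to trust if revealing more features changes the prediction. Xue, Alur and Wong [2] addressed this problem by averaging the classifier over random masks, which certifies stability against every sufficiently small addition. Jin et al. [1] introduced the *stability rate*, the fraction of additions that preserve the prediction, which stays informative at large radii.

The main theorem of [1] connects the two ideas: keeping each feature with probability $\lambda$ improves a bound of $Q/\gamma$ on the instability rate to $\lambda Q/\gamma$. We know of no later improvement. The proof applies Markov's inequality, so it uses only the effect of smoothing on the average change in score. In this work we determine the effect of smoothing on the tail. Our contributions are as follows.

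**Smoothing changes the exponent.** In Section 3 we bound the instability rate by a constant times $(\lambda Q)^k$. Here $k$ is the least number of added features that can move a smoothed score by $\gamma$. The constant does not depend on the classifier, the number of features or the radius.

**The new rate is optimal.** We give lower bounds that match up to a constant factor. The worst-case dependence on $Q$ is linear when $\lambda\ge\gamma$, and is a higher power whenever $\lambda<\gamma$.

**The guarantee can be estimated from samples.** Our bounds depend on the classifier through one bounded expectation. Section 4 uses this to certify a smoothed classifier from evaluations of the unsmoothed one.

## 2 Background and Overview

We first recall the setting of [1], and then state the linear bound in a corrected form. Binary vectors are identified with sets, and logarithms are natural.

### 2.1 Soft Stability and Random Masking

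Fix an input, and let $h:\{0,1\}^n\to[0,1]$ give the classifier's score as a function of the visible features. For an attribution $\alpha\subseteq[n]$, let $\Delta_r(\alpha)=\{\beta\supseteq\alpha:|\beta\setminus\alpha|\le r\}$. Throughout, $\beta$ is uniform on $\Delta_r(\alpha)$.

**Definition 2.1 (Stability Rate).** At margin $\gamma\in(0,1)$,
$$\tau_r(h,\alpha)=\Pr\big[\,|h(\beta)-h(\alpha)|\le\gamma\,\big].$$

In [1], the margin of a classifier with probability outputs is half the gap between its top two classes, so $\gamma\le1/2$. We treat $\gamma$ as a free parameter. In particular, it may be the margin of the smoothed classifier.

**Definition 2.2 (Random Masking).** Let $z_1,z_2,\dots$ be independent $\mathrm{Bern}(\lambda)$ variables, and let $Z=\{i:z_i=1\}$. The smoothed score is $M_\lambda h(\alpha)=\mathbb E\,h(\alpha\cap Z)$.

### 2.2 The Linear Bound and a Correction

Every $h$ has a unique monotone expansion $h(A)=\sum_{T\subseteq A}\widetilde h(T)$.

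**Definition 2.3 (Monotone Mass and Masked Drift).** With $\beta$ and $Z$ independent, let
$$Q=\sum_{T\not\subseteq\alpha}|\widetilde h(T)|\Pr[T\subseteq\beta],\qquad m=\mathbb E\,|h(\beta\cap Z)-h(\alpha\cap Z)|.$$

**Lemma 2.4 (Linear Bound, after [1]).** We have $1-\tau_r(M_\lambda h,\alpha)\le m/\gamma$ and $m\le\lambda Q$.

*Proof.* The first claim follows from the inequalities of Jensen and Markov. For the second,
$$h(\beta\cap Z)-h(\alpha\cap Z)=\sum_{T\subseteq\beta,\ T\not\subseteq\alpha}\widetilde h(T)\,\mathbf 1[T\subseteq Z],$$
and $\Pr[T\subseteq Z]\le\lambda$ for nonempty $T$. ∎

The drift can be exponentially smaller than $\lambda Q$. If $\alpha=\emptyset$, $r=n$ and $h(A)=c\,\mathbf 1[A\neq\emptyset]$, then $m\le c$ while $Q=c((3/2)^n-1)$.

**Relation to the original statement.** The sum defining $Q$ in [1] runs only over nonempty $T$ disjoint from $\alpha$. (The explicit formula given there for the weight of $T$ equals $\Pr[T\subseteq\beta]$.) This omits interactions between selected and added features, and the theorem fails without them.

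For example, take $h(a)=a_1(1-a_2)a_3$, $\alpha=(1,1,0)$, $r=1$, $\lambda=1/2$ and $\gamma<1/8$. The restricted sum is $0$ and $\tau_1(h,\alpha)=1$. However, $M_\lambda h(\alpha)=0$ and $M_\lambda h(1,1,1)=1/8$, so $\tau_1(M_\lambda h,\alpha)=1/2$. The two definitions of $Q$ agree when $\alpha=\emptyset$, as in all of our lower bounds.

## 3 The Sharp Link Between Stability and Smoothing

We state the results in Section 3.1 and explain the method in Section 3.2. Complete proofs are in Appendices A–D.

### 3.1 Summary of Results

Adding $j$ features changes a smoothed score by at most $1-(1-\lambda)^j$, the probability that one of them survives the mask. A change of $\gamma$ therefore requires at least
$$k=k(\lambda,\gamma)=\left\lceil\frac{\log(1-\gamma)}{\log(1-\lambda)}\right\rceil$$
features. This familiar observation gives no guarantee at radii larger than $k$. Our main result shows that the same integer governs the stability rate at every radius.

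**Theorem 3.1 (Sharp Smoothed Stability).** Let $0<\lambda<1$ and $0<\gamma\le1/2$. There is a constant $C=C(\lambda,\gamma)$ such that, for all $n,h,\alpha,r$,
$$1-\tau_r(M_\lambda h,\alpha)\ \le\ C\,m^{k}\ \le\ C\,(\lambda Q)^{k}.$$

At $\gamma=1/2$, the exponent is $2$ for $\lambda=0.49$, $3$ for $\lambda=1/4$, and $6$ for $\lambda=1/8$. Theorem 3.1 follows from a bound that covers all margins and is uniform in $\lambda$.

**Definition 3.2 (Stability Exponent).** For $0<\lambda\le1$ and $0<\gamma<1$, call a finite vector $w\ge0$ *feasible* if $\Pr[\sum_iw_iz_i\ge1]\ge\gamma$. Let $\theta(\lambda,\gamma)$ be the infimum of $\sum_iw_i$ over feasible vectors of any length.

**Theorem 3.3 (All Margins).** For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, whenever $\varepsilon<\gamma<1$ and $0<\lambda\le1/(1+\varepsilon)$, for all $n,h,\alpha,r$,
$$1-\tau_r(M_\lambda h,\alpha)\le (C_\varepsilon\, m)^{\theta((1+\varepsilon)\lambda,\ \gamma-\varepsilon)}.$$

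To state optimality, let $\Psi_{\lambda,\gamma}(q)$ be the supremum of $1-\tau_r(M_\lambda h,\alpha)$ over all $n,h,\alpha,r$ with $Q\le q$.

**Theorem 3.4 (Worst-Case Instability).** Let $0<\lambda,\gamma<1$.

1. If $\gamma\le1/2$, then $c\,q^k\le\Psi_{\lambda,\gamma}(q)\le C\,q^k$ for $0<q\le1$, where $c,C>0$ depend only on $\lambda$ and $\gamma$.
2. If $\gamma\le1/2$ and $q>0$ are fixed, then as $\lambda\to0$,
$$\log\Psi_{\lambda,\gamma}(q)=-(1+o(1))\,\log\frac1{1-\gamma}\cdot\frac1\lambda\log\frac1\lambda .$$
3. For all fixed $\lambda$ and $\gamma$, $\Psi_{\lambda,\gamma}(q)=q^{\theta(\lambda,\gamma)+o(1)}$ as $q\to0$.
4. If $\lambda>\gamma$, then $\Psi_{\lambda,\gamma}(q)=\min\{1,\lambda q/\gamma\}$.

The identity $\theta=k$ for $\gamma\le1/2$ uses known cases of the Erdős matching conjecture. For $\gamma\le1/3$, a theorem of Frankl [16] suffices. For $1/3<\gamma\le1/2$, we use a case proved in two recent independent preprints [17, 18]. Only Theorem 3.1 and parts 1 and 2 of Theorem 3.4 depend on this identity.

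### 3.2 Challenges with Entropy Methods and New Techniques

Standard entropy methods already give a superlinear bound, with explicit constants. Write $\mathrm{kl}(a\|b)$ for the relative entropy of $\mathrm{Bern}(a)$ with respect to $\mathrm{Bern}(b)$.

**Theorem 3.5 (Explicit Bound).** If $0<\lambda<1$ and $m\le\gamma$, then
$$1-\tau_r(M_\lambda h,\alpha)\le e^{-\mathrm{kl}(\gamma\|m)/\lambda}\le(em/\gamma)^{\gamma/\lambda}.$$

For $\lambda=1/8$, $\gamma=0.4$ and $m=0.02$, this is below $0.00073$, whereas Lemma 2.4 gives $0.05$. However, the exponent $\gamma/\lambda$ is generally not optimal. Entropy measures how much information survives a mask on average, while the sharp exponent depends on how much survives with probability $\gamma$.

We therefore condition on the unstable event and split its log-likelihood ratio into one increment per feature. The large increments form a weight vector, to which Definition 3.2 applies. The remaining increments may be negative, and we control them by a supermartingale at only a constant cost.

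This argument needs independent features, which $\Delta_r(\alpha)$ does not have. A direct comparison with a product law can lose a factor that grows with $r$. We avoid this loss by treating each perturbation size separately and then bounding the information carried by the size itself.

## 4 Certifying Stability from Masked Samples

The sum defining $Q$ may have exponentially many terms, but one sample of the drift costs two evaluations of $h$.

**Corollary 4.1 (Sampled Certificate).** Let $\widehat m$ be the mean of $N$ independent copies of $|h(\beta\cap Z)-h(\alpha\cap Z)|$. With probability at least $1-\delta$, Theorems 3.1, 3.3 and 3.5 hold with $m$ replaced by $2\widehat m+2\log(1/\delta)/N$.

*Proof.* By the Chernoff bound, with probability at least $1-\delta$,
$$m-\widehat m\le\sqrt{2m\log(1/\delta)/N}\le m/2+\log(1/\delta)/N.$$
All three bounds are nondecreasing in $m$. ∎

When $\widehat m=O(1/N)$, this certifies an instability rate of $O(N^{-k})$ at fixed confidence. The sampling test of [1] certifies at best order $1/N$, although it does not require the drift to be small.

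## 5 Related Work

**Certified stability.** Hard stability under masking is due to [2]. The stability rate and its analysis in the monotone basis are due to [1]. Worst-case certificates based on the chance that a modified feature survives appear in randomized ablation and deletion [3, 4].

**Concentration under subsampling.** Theorem 3.5 is an analogue, for Hamming balls, of Hoeffding's bound for U-statistics [5] and the tail bound for read-$k$ families [6]. See [7] for recent finite-population bounds. Its proof follows the entropic independence and localization arguments of [8, 9], and we claim no novelty for that method. Splitting a log-likelihood by the chain rule and sampling the increments is an idea from randomness extraction [10, 11]. Inequality (5) below is a univariate capacity bound of Gurvits [12].

**Weighted Bernoulli sums.** The optimization in Definition 3.2 is the distributed storage allocation problem [13], also studied by Csóka [15]. Its connection with hypergraph matchings is known [14], and we evaluate it using the matching theorems [16–18]. Our contribution is to show that this optimization gives the exact tail exponent of random masking for arbitrary bounded functions.

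## 6 Discussion, Future Work, and Conclusion

**Mild smoothing.** By Theorem 3.4, no bound in terms of $Q$ alone can improve on Lemma 2.4 when $\lambda>\gamma$. In that range our only gain is the replacement of $\lambda Q$ by $m$.

**Future work.** Our proof gives $C_\varepsilon=\exp(O(\varepsilon^{-3}))$, so Theorem 3.5 is the bound to use numerically. It would be useful to find the best constant in Theorem 3.1, and a closed form for $\theta$ at all margins above $1/2$.

**Conclusion.** For margins up to $1/2$, random masking reduces the worst-case instability rate from order $Q$ to order exactly $Q^k$, uniformly in the dimension and the radius.

## A Analysis of Smoothing with Entropy Techniques

This appendix sets up the notation for both upper bounds and proves Theorem 3.5.

### A.1 Reduction to a Hamming Ball

Identify the features outside $\alpha$ with $[d]$. We may assume $1\le r\le d$. The set $S=\beta\setminus\alpha$ has the uniform law $\mu$ on subsets of $[d]$ of size at most $r$. For $A\subseteq[d]$, let
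$$\phi(A)=\mathbb E\,|h((\alpha\cap Z)\cup A)-h(\alpha\cap Z)|\in[0,1].$$
The masks on $\alpha$ and on $[d]$ are independent. Hence $|M_\lambda h(\beta)-M_\lambda h(\alpha)|\le M_\lambda\phi(S)$ and $\mathbb E_\mu M_\lambda\phi=m$. It therefore suffices to bound $\mu(\mathcal B)$, where
$$\mathcal B=\{S: M_\lambda\phi(S)\ge\gamma\}.$$

**Lemma A.1 (Log-Concavity).** For $0\le r\le d$, the polynomial $F_{d,r}(t)=\sum_{i\le r}\binom di t^i$ and all its nonzero derivatives are log-concave on $t>0$.

*Proof.* Let $X$ have law proportional to $\binom di t^i$ on $\{0,\dots,r\}$. Then $F_{d,r}'/F_{d,r}=\mathbb E f(X)$ for the nonincreasing function $f(i)=(d-i)\mathbf 1[i<r]$. The derivative of this expectation in $t$ is $\mathrm{Cov}(f(X),X)/t\le0$. For the derivatives, use $F_{d,r}'=dF_{d-1,r-1}$. ∎

### A.2 Entropy Contraction

For a law $\nu$ on subsets of $[d]$, let $\nu^t$ be the law of $S\cap Z$, where $S\sim\nu$ and the mask has parameter $t$.

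**Lemma A.2.** If $\nu$ is supported on the ball, then $D(t):=\mathrm{KL}(\nu^t\|\mu^t)$ satisfies $D(t)\le tD(1)$.

*Proof.* Fix $0<t<1$. For $i\notin A$, let $a_i$ and $b_i$ be the conditional probabilities of $i\in S$ given $S\cap Z=A$, under $\nu$ and $\mu$ respectively. The formula $\nu^t(A)=\sum_{S\supseteq A}\nu(S)t^{|A|}(1-t)^{|S\setminus A|}$ gives $\nu^t(A)a_i=\frac{1-t}{t}\nu^t(A\cup\{i\})$. It also gives, for any fixed function $g$,
$$(1-t)\frac{d}{dt}\mathbb E_{\nu^t}g=\mathbb E_{A\sim\nu^t}\sum_{i\notin A}a_i\big(g(A\cup\{i\})-g(A)\big).$$
The same identities hold for $\mu$. In particular, adding $i$ to $A$ multiplies $\nu^t/\mu^t$ by $a_i/b_i$. Differentiating $D$ yields
$$(1-t)D'(t)=\mathbb E_{A\sim\nu^t}\sum_{i\notin A}\Big(a_i\log\frac{a_i}{b_i}-a_i+b_i\Big),\tag{1}$$
where sets with $|A|=r$ contribute zero.

Suppose $|A|<r$, and put $F=F_{d-|A|,r-|A|}$. For numbers $x_i\ge0$, $i\notin A$, with average $\bar x$, Maclaurin's inequality and Lemma A.1 give
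$$\log\mathbb E_\mu\Big[\prod_{i\in S\setminus A}x_i\,\Big|\,S\cap Z=A\Big]\le\log\frac{F((1-t)\bar x)}{F(1-t)}\le\sum_{i\notin A}b_i(x_i-1).$$
Take $x_i=a_i/b_i$. By the variational formula for relative entropy, the sum in (1) is at most the relative entropy between the two conditional laws of $S$. The chain rule now gives $(1-t)D'(t)\le D(1)-D(t)$. Thus $(D(1)-D(t))/(1-t)$ is nondecreasing. Since $D(t)\to0$ as $t\to0$, the claim follows. ∎

*Proof of Theorem 3.5.* Assume $\mu(\mathcal B)>0$, and let $\nu=\mu(\cdot\mid\mathcal B)$. The mean of $\phi$ is at least $\gamma$ under $\nu^\lambda$ and equals $m$ under $\mu^\lambda$. Data processing and Lemma A.2 give $\mathrm{kl}(\gamma\|m)\le\lambda\log(1/\mu(\mathcal B))$. Finally, $\mathrm{kl}(\gamma\|m)\ge\gamma\log(\gamma/m)-\gamma$. ∎

## B Analysis of the Stability Exponent

### B.1 Basic Properties

The exponent $\theta$ is nonincreasing in $\lambda$ and nondecreasing in $\gamma$. Moreover,
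$$\max\{1,\gamma/\lambda\}\le\theta(\lambda,\gamma)\le1/\lambda.$$
The bound $\gamma/\lambda$ is Markov's inequality. The upper bound follows by taking many equal weights and applying the law of large numbers. If $\lambda\ge\gamma$, one unit weight is feasible, so $\theta=1$.

**Lemma B.1.** For every finite vector $v\ge0$, we have $\Pr\big[\sum v_iz_i>\sum v_i/\theta(\lambda,\gamma)\big]<\gamma$.

*Proof.* Suppose not. The sum takes finitely many values, so $\Pr[\sum v_iz_i\ge y]\ge\gamma$ for some $y>\sum v_i/\theta$. Then $v/y$ is feasible and has total less than $\theta$, a contradiction. ∎

**Lemma B.2.** For $\lambda<1$, we have $\theta((1+\varepsilon)\lambda,\gamma-\varepsilon)\to\theta(\lambda,\gamma)$ as $\varepsilon\downarrow0$.

*Proof.* By monotonicity the limit $T$ exists, and $T\le\theta(\lambda,\gamma)\le1/\lambda$. We may assume $T<1/\lambda$. Along a sequence $\varepsilon\downarrow0$, choose feasible vectors for the perturbed parameters with totals tending to $T$. Sort each in decreasing order and pad it with zeros. Pass to a subsequence converging coordinatewise to $(w_i)$, and let $u=T-\sum w_i\ge0$.

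In each random sum, the terms after index $I$ have variance $O(1/I)$ in total, and their mean tends to $\lambda(T-\sum_{i\le I}w_i)$. The sums therefore converge in distribution to $\sum w_iz_i+\lambda u$. The portmanteau theorem gives $\Pr[\sum w_iz_i\ge1-\lambda u]\ge\gamma$. Discarding a tail of arbitrarily small total weight and rescaling, we obtain
$$\theta(\lambda,\gamma)\le\frac{T-u}{1-\lambda u}\le T.\qquad∎$$

### B.2 The Closed Form

We use the following known result.

**Theorem B.3 (Erdős Matching Bound).** Let $j,k\ge2$ and $N\ge kj$. Let $\mathcal F$ be a family of $j$-subsets of $[N]$ with no $k$ pairwise disjoint members. Then
$$|\mathcal F|\le\max\left\{\binom{kj-1}{j},\ \binom Nj-\binom{N-k+1}{j}\right\},$$
provided that either $N\ge(2k-1)j$ [16], or $j+k$ exceeds an absolute constant ([17, Corollary 1.5]; see also [18]).

**Proposition B.4.** If $0<\lambda<1$ and $0<\gamma\le1/2$, then $\theta(\lambda,\gamma)=k(\lambda,\gamma)$.

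*Proof.* A vector of $k$ unit weights is feasible, so $\theta\le k$. For the converse, assume $k\ge2$. We have
$$(1-\lambda)^{k-1}>1-\gamma\ge\tfrac12\ge(1-1/k)^{k-1},$$
so $k\lambda<1$.

Let $w\ge0$ have total less than $k$. Pad it with zeros to length $N$, put $j=\lfloor\lambda N\rfloor$, and let $\mathcal F$ consist of the $j$-sets of weight at least $1$. This family has no $k$ pairwise disjoint members.

Apply Theorem B.3, divide by $\binom Nj$, and let $N\to\infty$. The left side tends to $\Pr[\sum w_iz_i\ge1]$. The first term on the right is at most $(k\lambda)^j$, which tends to $0$. The second tends to $1-(1-\lambda)^{k-1}<\gamma$. Hence $w$ is not feasible. ∎

If $\gamma\le1/3$, then $(1-\lambda)^{k-1}>2/3\ge(1-\frac1{2k-1})^{k-1}$. In this case $\lambda<1/(2k-1)$, and only [16] is needed.

## C Analysis of Stability at the Sharp Exponent

We now prove Theorem 3.3. Write $\theta'=\theta((1+\varepsilon)\lambda,\gamma-\varepsilon)$. If $\lambda>1-\varepsilon$, then $\theta'=1$ and Lemma 2.4 gives the bound $m/\varepsilon$. We therefore assume $\lambda\le1-\varepsilon$, and set
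$$\rho=1/\theta'\in[(1+\varepsilon)\lambda,\,1],\qquad\delta=\varepsilon/5.$$
In this appendix, $C$ denotes a constant that depends only on $\varepsilon$ and may change between occurrences. We write $P_p=\mathrm{Bern}(p)^d$, $U_l$ for the uniform law on $l$-subsets of $[d]$, and $B_l=\mathrm{Bin}(l,\lambda)$. Inequalities between laws are pointwise.

### C.1 Independent Features

**Lemma C.1.** Let $0<p<1$, and let $\nu$ be a law with $\nu\le KP_p$. For every $[0,1]$-valued function $\psi$,
$$\mathbb E_\nu M_\lambda\psi\le\gamma-\varepsilon+\delta+CK^{\rho}\,\mathbb E_{P_p}M_\lambda\psi.$$

*Proof.* Let $S\sim\nu$ have indicator vector $(S_1,\dots,S_d)$, independent of $Z$. Define
$$w_i=\log\frac{\nu(S_i\mid S_{<i})}{P_p(S_i)},\qquad W=\sum_iz_iw_i.$$
Then $\sum w_i\le\log K$ and $\mathbb E[e^{-w_i}\mid S_{<i}]\le1$.

*Step 1: change of measure.* Fix $Z$ and generate the coordinates in order. Use a fresh $\mathrm{Bern}(p)$ coin when $i\in Z$, and use $\nu(\cdot\mid S_{<i})$ otherwise, defined arbitrarily on null prefixes. On the support of $\nu$, the resulting law equals $\nu(S)e^{-W}$. Under this law the coordinates in $Z$ are independent $\mathrm{Bern}(p)$ variables. Averaging over $Z$ gives $\mathbb E[\psi(S\cap Z)e^{-W}]\le\mathbb E_{P_p}M_\lambda\psi$. Consequently, for every real $y$,
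$$\mathbb E_\nu M_\lambda\psi\le\Pr[W>y]+e^y\,\mathbb E_{P_p}M_\lambda\psi.\tag{2}$$

*Step 2: large increments.* Write $w_i=u_i+v_i$, where $u_i=\min\{w_i,2\}$ and $v_i\ge0$. The vector $v$ is a function of $S$. Condition on $S$, raise the mask parameter to $(1+\varepsilon)\lambda$, and apply Lemma B.1. This gives
$$\Pr\Big[\sum z_iv_i>\rho\sum v_i\Big]\le\gamma-\varepsilon.\tag{3}$$

*Step 3: the remaining increments.* Let $\chi(x)=e^x-1-x$. Power series show that $\chi(ax)\le a^2\chi(|x|)$ for $|a|\le1$, and that $\chi(x)\le e^x\chi(-x)$ for $x\ge0$. Since $u_i\le2$,
$$\chi(au_i)\le e^2a^2\chi(-u_i)\qquad\text{for }|a|\le1.$$
We also have $\chi(-u_i)\le2(u_i-1+e^{-w_i})$. Indeed, the right side equals $2\chi(-u_i)$ if $w_i\le2$, and otherwise it is at least $2>\chi(-2)$.

Let $\mathbb E_i$ denote expectation given $(S_{<i},z_{<i})$. It follows that $0\le\mathbb E_i\chi(-u_i)\le2\mathbb E_iu_i$. Moreover, $\rho-\lambda\ge\varepsilon\rho/2$ and $\mathbb E(z_i-\rho)^2=\lambda-2\lambda\rho+\rho^2\le\rho$. With $t=\varepsilon/30$, we obtain
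$$\mathbb E_i\,e^{t(z_i-\rho)u_i}\le1-t(\rho-\lambda)\mathbb E_iu_i+2e^2t^2\rho\,\mathbb E_iu_i\le1,$$
because $4e^2<30$. Iterating and applying Markov's inequality gives
$$\Pr\Big[\sum z_iu_i>\rho\sum u_i+t^{-1}\log(1/\delta)\Big]\le\delta.\tag{4}$$

Outside the events in (3) and (4), we have $W\le\rho\log K+t^{-1}\log(1/\delta)$. Use this value as $y$ in (2). ∎

### C.2 Perturbations of a Fixed Size

The next lemma passes from a fixed size to a product law at a cost independent of the dimension.

**Lemma C.2.** Let $0\le l\le d$, and let $\nu$ be a law with $\nu\le KU_l$. There are $p\in(0,1)$ and a law $\nu'\le CKP_p$ such that $|\mathbb E_\nu M_\lambda\psi-\mathbb E_{\nu'}M_\lambda\psi|\le\delta$ for every $[0,1]$-valued $\psi$.

*Proof.* Put $\eta=\delta\sqrt\varepsilon$, $b=\lfloor\eta\sqrt l\rfloor\le l/2$ and $I=\{l-b,\dots,l\}$. For $i\ge1$ and $j\sim B_i$, the ratio
$$\frac{B_{i-1}(j)}{B_i(j)}=\frac{i-j}{i(1-\lambda)}$$
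has mean $1$ and variance at most $1/(\varepsilon i)$. Thus $\mathrm{TV}(B_{i-1},B_i)\le\frac12(\varepsilon i)^{-1/2}$. Summing at most $b$ such terms gives $\mathrm{TV}(B_i,B_l)\le\delta$ for every $i\in I$.

We next choose $p$. As a function of $p$, the quantity $(d+1)P_p(|S|=i)$ is the $\mathrm{Beta}(i+1,d-i+1)$ density. For $i\in I$, its mean is $(i+1)/(d+2)$ and its standard deviation is at most $\sigma=\sqrt{l+1}/(d+2)$. These means lie within $\sigma$ of each other. By Chebyshev's inequality, all these densities give mass at least $3/4$ to a common interval of length $5\sigma$. Averaging over the part of that interval in $(0,1)$, we find $p\in(0,1)$ with
$$P_p(|S|\in I)\ge\frac{3(b+1)}{20\sqrt{l+1}}\ge\frac{\eta}{10}.$$

Draw $S\sim\nu$. Independently draw $i$ from $\mathrm{Bin}(d,p)$ conditioned on $I$, and let $S'$ be a uniform $i$-subset of $S$. Let $\nu'$ be the law of $S'$. Applied to $U_l$, this procedure produces $P_p$ conditioned on $|S|\in I$. Hence $\nu'\le(10/\eta)KP_p$.

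Given $S$ and $i$, both $S'\cap Z$ and $S\cap Z$ are uniform among subsets of $S$ once their sizes are fixed. Their size laws are $B_i$ and $B_l$, so their total variation distance is at most $\delta$. ∎

### C.3 The Information in the Size

Let $G(t)=\mathbb E_\mu t^{|S|}$, and let $\pi_j=\Pr_\mu[|S\cap Z|=j]$. For $0\le l\le r$, define the finite, nonnegative rate
$$R(l)=\sup_{t>0}\,\big(l\log t-\log G(t)\big).$$
The Chernoff bound, applied on each side of the mean, gives $\Pr_\mu[R(|S|)\ge x]\le2e^{-x}$. Put $\lambda_1=(1+\varepsilon/2)\lambda<1$.

**Lemma C.3.** Let $0\le l\le r$ and $j\sim B_l$. With probability at least $1-\delta$,
$$B_l(j)\le Ce^{\lambda_1R(l)}\pi_j.$$

*Proof.* If $l=0$, Lemma A.1 gives $\pi_0=G(1-\lambda)\ge G(0)^\lambda=e^{-\lambda R(0)}$. Assume $l\ge1$. Let $H(t)=G(1-\lambda+\lambda t)=\sum_j\pi_jt^j$, and let $g_j=j^je^{-j}/j!$ with $g_0=1$.

*Step 1: a coefficient bound.* By Lemma A.1, the sequence $c_j=j!\,\pi_j=\lambda^jG^{(j)}(1-\lambda)$ is log-concave. It is positive exactly for $0\le j\le r$. For each such $j$ there is therefore an $a>0$ with $c_i\le c_ja^{i-j}$ for all $i$. Hence $H(t)\le c_ja^{-j}e^{at}$. Taking $t=j/a$, or $t\downarrow0$ if $j=0$, gives
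$$\pi_j\ge g_j\inf_{t>0}H(t)\,t^{-j}.\tag{5}$$

*Step 2: estimating the infimum.* Let $\xi=(j-\lambda l)^2/(\lambda l)$. We claim that, for $0\le j\le l$ and $t>0$,
$$j\log t-\log H(t)\le\lambda_1R(l)+16\,\xi/\varepsilon^2.\tag{6}$$
We use the following standard estimate, valid for real $0\le x\le N$ with $N>0$ and $0<s<1$:
$$x\log t-N\log(1-s+st)\le N\,\mathrm{kl}(x/N\|s)\le\frac{(x-Ns)^2}{Ns(1-s)}.\tag{7}$$
Put $s=\lambda/\lambda_1$. Since $\log G$ is concave and $G(1)=1$,
$$\log H(t)\ge\lambda_1\log G(1-s+st)\ge\lambda_1l\log(1-s+st)-\lambda_1R(l).\tag{8}$$
There are three cases.

- If $j\le\lambda_1l$, combine (8) with (7) for $N=\lambda_1l$ and $x=j$. This gives (6), since $1/(1-s)=(2+\varepsilon)/\varepsilon\le16/\varepsilon^2$.
- If $j>\lambda_1l$ and $t\le1$, then $j\log t\le\lambda l\log t$, and the same argument applies with $x=\lambda l$.
- Suppose $j>\lambda_1l$ and $t>1$. The ratio $\binom di/\binom ri$ is nondecreasing in $i$, so $|S|$ stochastically dominates $\mathrm{Bin}(r,1/2)$. Hence $H(t)\ge(1-\lambda/2+\lambda t/2)^l$. By (7), the left side of (6) is at most $4(j-\lambda l/2)^2/(\lambda l)$. Since $j-\lambda l>\varepsilon\lambda l/2$, we have $j-\lambda l/2\le2(j-\lambda l)/\varepsilon$, which proves (6).

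*Step 3: typical sizes.* Maximizing the binomial probability over $\lambda$ and applying Stirling's formula gives
$$B_l(j)\le\frac{g_jg_{l-j}}{g_l}\le Cg_j\sqrt{\frac{l+1}{l-j+1}}.$$
For $j\sim B_l$, we have $\mathbb E\,\xi\le1$ and $\mathbb E\frac{l+1}{l-j+1}\le\frac1{1-\lambda}\le\frac1\varepsilon$. By Markov's inequality, with probability at least $1-\delta$, both $\xi\le2/\delta$ and $\frac{l+1}{l-j+1}\le\frac2{\varepsilon\delta}$. On this event, (5) and (6) give the lemma. ∎

### C.4 Completing the Upper Bound

*Proof of Theorem 3.3.* Fix $l\le r$ with $U_l(\mathcal B)>0$. Let $\nu=U_l(\cdot\mid\mathcal B)$ and $K=1/U_l(\mathcal B)$, and take $p$ and $\nu'$ from Lemma C.2. Let $J$ be the set of $j\in\{0,\dots,l\}$ that satisfy both the conclusion of Lemma C.3 and
$$\mathrm{Bin}(d,\lambda p)(j)\le B_l(j)/\delta.$$
The latter condition fails with $B_l$-probability at most $\delta$, so $B_l(J)\ge1-2\delta$. Define $\psi(A)=\phi(A)\mathbf 1[|A|\in J]$. Then
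$$\mathbb E_{\nu'}M_\lambda\psi\ge\mathbb E_\nu M_\lambda\psi-\delta\ge\gamma-3\delta.$$
Under both $P_p$ and $\mu$, the masked set is uniform given its size. Therefore
$$\mathbb E_{P_p}M_\lambda\psi=\sum_{j\in J}\mathrm{Bin}(d,\lambda p)(j)\,\mathbb E_{U_j}\phi\le Ce^{\lambda_1R(l)}\sum_j\pi_j\,\mathbb E_{U_j}\phi=Ce^{\lambda_1R(l)}m.$$
Apply Lemma C.1 to $\nu'$. Since $\varepsilon=5\delta$, it gives $\delta\le CK^\rho e^{\lambda_1R(l)}m$. Rearranging and using $\theta'\le1/((1+\varepsilon)\lambda)$, we obtain
$$U_l(\mathcal B)\le(Cm)^{\theta'}e^{aR(l)},\qquad a=\frac{1+\varepsilon/2}{1+\varepsilon}<1.$$
This also holds when $U_l(\mathcal B)=0$. The tail bound for $R$ gives $\mathbb E_\mu e^{aR(|S|)}\le2/(1-a)\le8/\varepsilon$. Averaging over $l=|S|$ and using $\theta'\ge1$ yields $\mu(\mathcal B)\le(8Cm/\varepsilon)^{\theta'}$. ∎

*Proof of Theorem 3.1.* As $\varepsilon\downarrow0$, the ratio $\log(1-\gamma+\varepsilon)/\log(1-(1+\varepsilon)\lambda)$ increases to $\log(1-\gamma)/\log(1-\lambda)$. Its ceiling therefore equals $k$ for small $\varepsilon$. Fix such an $\varepsilon$, and apply Theorem 3.3, Proposition B.4 and Lemma 2.4. ∎

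## D Matching Lower Bounds

In both constructions, $\alpha=\emptyset$, the radius $r$ is fixed, and $n\to\infty$. Then $|\beta|=r$ with probability tending to $1$. If $[n]$ is partitioned into blocks with limiting densities, the numbers of elements of $\beta$ in the blocks converge to a multinomial law. Also, $Q=\mathbb E\sum_{\emptyset\ne T\subseteq\beta}|\widetilde h(T)|$.

**Lemma D.1 (Weighted Thresholds).** Let $\lambda<1$, and let $w$ be feasible with total $\omega$. There is a $c>0$ such that $\Psi_{\lambda,\gamma}(q)\ge cq^\omega$ for $0<q\le1$.

*Proof.* Discard zero weights, leaving $w_1,\dots,w_N$, and put $r=N+1$. Let $s>0$ be small enough that $\sum s^{w_i}\le1/2$. Partition $[n]$ into blocks $V_0,\dots,V_N$, where $V_i$ has limiting density $s^{w_i}$ for $i\ge1$. Define
$$h(A)=\begin{cases}0&\text{if }A=\emptyset,\\ 1&\text{if }\sum_{i\ge1}w_i\mathbf 1[A\cap V_i\ne\emptyset]\ge1,\\ s&\text{otherwise.}\end{cases}$$
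This function is monotone, so Möbius inversion gives $|\widetilde h(T)|\le2^{|T|}h(\beta)$ for $T\subseteq\beta$. Hence $Q\le3^r\,\mathbb Eh(\beta)$.

For $J\subseteq[N]$ of weight at least $1$, the limiting probability that $\beta$ meets every $V_i$ with $i\in J$ is at most $r^{|J|}s$. A union bound gives $Q\le Ls$ for large $n$, where $L$ depends only on $N$.

With limiting probability at least $r!\,s^\omega/2\ge s^\omega$, the set $\beta$ has one element in each block. In that case, feasibility and the event that only the element of $V_0$ survives give
$$M_\lambda h(\beta)\ge\gamma+s\lambda(1-\lambda)^N>\gamma.$$
Since $M_\lambda h(\emptyset)=0$, we conclude that $\Psi_{\lambda,\gamma}(Ls)\ge s^\omega$ for all small $s$. Monotonicity of $\Psi_{\lambda,\gamma}$ completes the proof. ∎

**Lemma D.2 (Disjunctions).** Let $c,p\in(0,1]$ and $r\ge1$ satisfy $c(1-(1-\lambda)^r)>\gamma$ and $c((1+p)^r-1)<q$. Then $\Psi_{\lambda,\gamma}(q)\ge p^r$.

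*Proof.* Let $V$ have limiting density $p$, and put $h(A)=c\,\mathbf 1[A\cap V\ne\emptyset]$. Its monotone coefficients have absolute value $c$ on nonempty subsets of $V$ and vanish elsewhere. Thus $Q\to c((1+p)^r-1)$. With limiting probability $p^r$, the set $\beta$ consists of $r$ elements of $V$, and then $M_\lambda h(\beta)>\gamma$. ∎

*Proof of Theorem 3.4.*

1. Use Theorem 3.1 for the upper bound, and Lemma D.1 with $k$ unit weights for the lower bound.
2. For fixed small $\varepsilon$ and all small $\lambda$, Theorem 3.3 and Proposition B.4 give
$$\Psi_{\lambda,\gamma}(q)\le(C_\varepsilon\lambda q)^{k((1+\varepsilon)\lambda,\,\gamma-\varepsilon)}.$$
Lemma D.2 with $c=1$, $r=k+1$ and $p=\log(1+q)/r$ gives
$$\Psi_{\lambda,\gamma}(q)\ge\Big(\frac{\log(1+q)}{k+1}\Big)^{k+1}.$$
Take logarithms and use $k(\lambda,\gamma)\sim\lambda^{-1}\log\frac1{1-\gamma}$. Let $\lambda\to0$ and then $\varepsilon\to0$.
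3. The upper bound follows from Theorem 3.3 and Lemma B.2. For the lower bound, apply Lemma D.1 to feasible vectors whose totals approach $\theta$.
4. The upper bound is Lemma 2.4. For the lower bound, apply Lemma D.2 with $r=1$, letting $p\uparrow\min\{1,q/c\}$ and then $c\downarrow\gamma/\lambda$. ∎
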